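# Nonparametric estimation of an instrumental regression: a fully Bayesian approach in which the first stage regularizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact posterior distribution of an instrumental regression $\varphi$ when the law of the regressors given the instruments is unknown. The prior does not depend on the sample size: it is Gaussian for $\varphi$, and Dirichlet for the first stage and inverse gamma for the variance on the cells of a random partition. We show that integrating out the first stage produces a Tikhonov-type penalty, which we compute. Suppose that regressors and instruments have bounded support, that density, moment and smoothness conditions on the design hold, and that two hyperparameters lie in an explicit range. Then the posterior is consistent at every square integrable $\varphi$ whenever the instruments are complete, although the same Gaussian prior can fail when the first stage is known. Without completeness, the posterior concentrates on the minimizers of the penalty over the identified set. Under link and further regularity conditions it attains the minimax rate, adaptively in severely ill-posed models and with matched hyperparameters in mildly ill-posed ones. If the variance is fixed instead of estimated, the penalty changes sign at an explicit threshold, beyond which the posterior is inconsistent.

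*JEL classification:* C11, C14, C26.

*Keywords:* Instrumental regression; Dirichlet process; Tikhonov regularization; Posterior consistency; Partial identification.

## 1. Introduction

Many structural models relate an outcome $Y$ to endogenous regressors $Z$ through an unknown function. Given instruments $W$, this function is characterized by

$$Y=\varphi_*(Z)+U,\qquad \mathbb E(U|W)=0. \tag{1}$$

It solves $K\varphi=\mathbb E(Y|W)$, where $K\varphi=\mathbb E(\varphi(Z)|W)$. The equation is ill-posed. Its operator is also unknown, since it is determined by the *first stage*, the law of $Z$ given $W$. Regularized frequentist estimators are studied by Newey and Powell (2003), Hall and Horowitz (2005), Blundell et al. (2007) and Darolles et al. (2011).

Florens and Simoni (2012) put a Gaussian prior on $\varphi$ in the reduced form $Y=K\varphi(W)+\varepsilon$, and depart from Bayes's rule twice. They replace the posterior by a Tikhonov-regularized version, which is consistent when $\varphi_*$ lies in the reproducing kernel Hilbert space of the prior. They also plug in a kernel estimator of the first stage. They explain that a joint Bayesian treatment is difficult because $Y$ carries information on the first stage. They add that a prior which shrinks with the sample size would not satisfy a subjective Bayesian.

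We carry out the joint treatment, with their likelihood and a fixed prior. Our main finding is that the second difficulty resolves the first. When $\varphi$ oscillates, $K\varphi$ is sensitive to uncertainty about the first stage, so the predictive law of $Y$ is diffuse and the marginal likelihood is low. This acts as a Tikhonov penalty in $L^2$, with parameter $\alpha_n=m/n$, where $m$ is the number of cells on which the first stage is learned (Theorem 1). Under the design conditions of Section 2 and a restriction on the hyperparameters, this has three consequences.

1. With complete instruments, the exact posterior is consistent at every $\varphi_*\in L^2$ (Theorem 2). There is no source condition and no lower bound on the singular values of $K$. The errors may be non-Gaussian and heteroskedastic, and $Y$ may depend on $Z$ given $W$. With the true first stage in place of the Dirichlet prior, the conclusion is false (Proposition 1).
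2. Without completeness, the posterior concentrates on a compact subset of the identified set that does not depend on the hyperparameters (Theorem 2). It can converge to a point even when the instruments are irrelevant.
3. If the error variance is fixed at too small a value, the penalty rewards oscillation and consistency fails (Theorem 4).

Theorem 3 adds minimax rates under link conditions.

Most of the later theory is quasi-Bayesian. Liao and Jiang (2011), Kato (2013), Wang et al. (2021) and Kankanala (2025) replace the likelihood by a moment criterion. The Gaussian process method of Zhang et al. (2026) conditions on an estimated first stage. Wiesenfarth et al. (2014) develop fully Bayesian methods for triangular systems. The closest theory for an exact posterior is that of Trabs (2018), where the signal and the parameters of the operator are observed in Gaussian white noise. To our knowledge, consistency and minimax rates have not been established for an explicit joint prior on $\varphi$ and a nonparametric first stage in model (1).

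The mechanism has a parametric precedent. In linear models with many instruments, two-stage least squares is biased towards least squares (Bekker, 1994), and so are posteriors with diffuse first-stage priors (Kleibergen and Zivot, 2003; Chamberlain and Imbens, 2004). We show that in the nonparametric model this effect stabilizes the inversion.

Section 2 presents the model. Section 3 derives the posterior and its asymptotic properties. Section 4 treats the cases of a fixed variance and of a known operator. Section 5 concludes. All proofs are in the Appendix.

## 2. The model

Let $(Y,Z,W)$ take values in $\mathbb R\times[0,1]^p\times[0,1]^q$. We write $f(z|w)$ for the conditional density of $Z$ and $\|\cdot\|$ for the $L^2$ norm with respect to Lebesgue measure. Put $\gamma_w(z)=f(z|w)\,\mathbb E(Y|Z=z,W=w)$.

**Assumption 1.** We observe an i.i.d. sample $(y_i,z_i,w_i)_{i\le n}$ that satisfies (1) for some $\varphi_*\in L^2$. Moreover:

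(a) the density of $W$ and $f(z|w)$ are bounded above and away from zero;

(b) $\inf_w \mathrm{Var}(Y|W=w)>0$, and $\sup_w\mathbb E(|Y|^j|W=w)<\infty$ for every $j$;

(c) the maps $w\mapsto f(\cdot|w)\in L^\infty$, $w\mapsto\gamma_w\in L^2$ and $w\mapsto \mathbb E(Y^2|W=w)$ are Hölder continuous with some positive exponent.

Let $(e_j)_{j\ge1}$ be an orthonormal basis of $L^2[0,1]^p$ consisting of continuous, uniformly bounded functions, with $e_1=1$. We write $h_j=\langle h,e_j\rangle$ and $\|h\|_s^2=\sum_j j^{2s}h_j^2$. The projection on the span of $e_1,\dots,e_J$ is $P_J$.

**Assumption 2.** $\|K(I-P_J)\|=O(1/J)$.

For $p=1$ and the cosine basis, Assumption 2 holds as soon as $f(z|w)$ is Lipschitz in $z$, uniformly in $w$. It puts no limit on the degree of ill-posedness. We call the instruments *complete* if $K$ is injective on $L^2$.

## 3. Bayesian analysis

### 3.1. Prior and posterior distributions

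For $m\in\{1,2^q,4^q,\dots\}$, divide $[0,1]^q$ into $m$ equal cubes $I_1,\dots,I_m$.

**Assumption 3.** The prior has hyperparameters $\rho>1$, $\theta\in(0,1)$ and $\kappa>0$, and is specified as follows.

(a) The function $\varphi$ has the law $\mu$ of $\sum_j j^{-\rho}\xi_je_j$, with $\xi_j$ i.i.d. standard normal.

(b) Independently, $m$ has probability $\pi(m)\propto\exp(-m^{1/\theta})$.

(c) Given $(\varphi,m)$, the distributions $F_1,\dots,F_m$ and the variances $\sigma_1^2,\dots,\sigma_m^2$ are independent. Each $F_k$ is a Dirichlet process with parameter $\kappa\cdot\mathrm{Leb}$. Each $\sigma_k^2$ has law $\nu$, which is either inverse gamma or a point mass at some $\sigma_0^2>0$.

Given the parameters and $W\in I_k$, the sampling model draws independently

$$Z\sim F_k,\qquad Y\sim\mathcal N(F_k\varphi,\sigma_k^2),\qquad F_k\varphi:=\int\varphi\,dF_k. \tag{2}$$

This is the likelihood outlined in Section 4.1 of Florens and Simoni (2012), with heteroskedasticity allowed. It defines the posterior $\Pi_n$. Our theorems do not assume that the data follow (2).

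Let $n_k$ be the number of observations in $I_k$. Let $\bar y_k$ and $\bar\varphi_k$ be the cell averages of $y_i$ and $\varphi(z_i)$, and put $Q_k=\sum_{w_i\in I_k}(y_i-\bar y_k)^2$. Define constants $c_k$ and probability measures $\nu_k$ by

$$c_k\,\nu_k(d\sigma^2)=(2\pi\sigma^2)^{-n_k/2}e^{-Q_k/2\sigma^2}\nu(d\sigma^2).$$

Let $\mathbb E^*$ denote expectation, for fixed data, over independent $\sigma_k^2\sim\nu_k$ and Dirichlet processes $F_k$ with parameter $\kappa\,\mathrm{Leb}+\sum_{w_i\in I_k}\delta_{z_i}$.

**Lemma 1.** *Under Assumptions 1 and 3, almost surely,*

$$\Pi_n(m,d\varphi)\propto\pi(m)\prod_{k=1}^m\frac{\kappa^{n_k}\Gamma(\kappa)\,c_k}{\Gamma(\kappa+n_k)}\;L(\varphi)\,\mu(d\varphi), \tag{3}$$

*where empty cells contribute a factor one and*

$$L(\varphi)=\prod_{k=1}^m\lambda_k(\varphi),\qquad \lambda_k(\varphi)=\mathbb E^*\exp\Big\{-\frac{n_k(\bar y_k-F_k\varphi)^2}{2\sigma_k^2}\Big\}.$$

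*Moreover, for some constant $C$, $\Pi_n(n^\theta/C\le m\le Cn^\theta)\to1$ in probability.*

The partition refines because the $z_i$ have no ties. This behavior of Dirichlet mixtures is a known source of inconsistency (see Linero, 2026). Here it lets a fixed prior set the amount of regularization.

### 3.2. The implicit penalty

Put $d_w=\mathrm{Var}(Y|W=w)$ if $\nu$ is inverse gamma, and $d_w=\sigma_0^2$ if $\nu$ is a point mass. Define

$$V_w(\varphi)=\mathrm{Var}(\varphi(Z)|W=w),\quad S_w(\varphi)=\mathrm{Var}(Y-\varphi(Z)|W=w),\quad D_w(\varphi)=d_w+V_w(\varphi),$$

$$R(\varphi)=\int\Big\{\log\frac{D_w(\varphi)}{d_w}+\frac{S_w(\varphi)}{D_w(\varphi)}\Big\}\,dw. \tag{4}$$

To motivate $R$, replace $F_k\varphi$ formally by its normal approximation. The mean of $-(2/n)\log L(\varphi)$ then becomes

$$\mathbb E\Big[\frac{\{K(\varphi-\varphi_*)(W)\}^2}{D_W(\varphi)}\Big]+\frac mn\,R(\varphi).$$

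This is a Tikhonov functional. The next theorem gives the rigorous counterpart: the posterior nearly solves the moment equation and, subject to that, nearly minimizes $R$.

### 3.3. Asymptotic analysis

We say that the posterior *concentrates* on sets $\mathcal C_n$ if $\Pi_n(\varphi\in\mathcal C_n)\to1$ in probability. It is *consistent* if it concentrates on every $L^2$ ball around $\varphi_*$. We use the hyperparameter range

$$\rho\ge2,\qquad \frac{\rho}{\rho+1}<\theta<1-\frac1{2\rho}, \tag{5}$$

which contains, for example, $\rho=2$ and $\theta=0.7$. Under (5) we can fix $\iota$ with $(1-\theta)/2<\iota<\theta/(2\rho)$. Put $J_n=\lfloor n^\iota\rfloor$.

**Theorem 1.** *Let Assumptions 1–3 and (5) hold. Let $\psi_n=P_{J_n}\psi_n$ be any deterministic sequence, bounded in $L^2$, with $\|K(\psi_n-\varphi_*)\|=O(1/J_n)$. Then there are $M,c>0$ such that the posterior concentrates on*

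$$\mathcal C_n=\big\{\varphi:\ \|\varphi\|\le M,\ \ \|K(\varphi-\varphi_*)\|\le n^{-c},\ \ R(\varphi)\le R(\psi_n)+n^{-c}\big\}.$$

The functional $R$ is not convex, so it is not obvious that it regularizes. Adding a rapid oscillation of conditional variance $x$ to $\varphi$ increases both $D_w$ and $S_w$ by about $x$. The integrand in (4) then changes by

$$\int_0^x\frac{2D_w-S_w+y}{(D_w+y)^2}\,dy. \tag{6}$$

When the variances are estimated, the parallelogram law gives

$$2D_w(\varphi)-S_w(\varphi)=\mathrm{Var}(Y+\varphi(Z)|W=w)\ge0. \tag{7}$$

Oscillation is therefore penalized whatever the form of the endogeneity.

**Theorem 2.** *Let Assumptions 1–3 and (5) hold, with $\nu$ inverse gamma.*

(i) *If the instruments are complete, the posterior is consistent.*

(ii) *In general, the minimizers of $R$ on the identified set $\varphi_*+\ker K$ form a nonempty compact set $\mathcal M\subset L^2$. The posterior concentrates on every neighborhood of $\mathcal M$.*

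**Remark 1.** In regular partially identified parametric models, the prior is not revised within the identified set (Moon and Schorfheide, 2012). Part (ii) describes the opposite behavior.

For an example, let $W$ be independent of $(Y,Z)$, with $\varrho=\mathrm{Var}\,\mathbb E(Y|Z)/\mathrm{Var}\,Y>0$. Among functions with a given variance, $R$ is smallest at the one most correlated with $Y$. Minimizing over the scale then shows that $\mathcal M$ is the single function

$$\mathbb EY+b\{\mathbb E(Y|Z)-\mathbb EY\},\qquad b>0,\quad b+\varrho b^2+\varrho b^3=1.$$

The posterior converges to a shrunken least squares regression. Its concentration is thus no evidence that the instruments are relevant.

### 3.4. Rates of contraction

Let $K_mh$ be the function equal to $\mathbb E(h(Z)|W\in I_k)$ on $I_k$.

**Theorem 3.** *Let Assumptions 1 and 3 hold, and let $\|\varphi_*\|_s<\infty$.*

(i) *(Mildly ill-posed case.) Let $s>1/2$ and $a>0$. Suppose that $\|Kh\|\le C\|h\|_{-a}$ for all $h$, and that $\|K_mh\|\ge cJ^{-a}\|h\|$ whenever $h=P_Jh$ and $m\ge C_1J$. Take $\rho=s+1/2$ and $\theta=1/(2s+2a+1)$. Then, for every $M_n\to\infty$, the posterior concentrates on*

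$$\|\varphi-\varphi_*\|\le M_n\,n^{-s/(2s+2a+1)}.$$

(ii) *(Severely ill-posed case.) Let $s,a,b>0$, and let Assumption 2 and (5) hold, with $\nu$ inverse gamma. Suppose that $\|Kh\|^2\ge c\sum_je^{-aj^b}h_j^2$ for all $h$. Suppose also that $f(\cdot|w)$, $f(\cdot|w)\varphi_*$ and $\gamma_w$ are bounded in $\|\cdot\|_s$ uniformly in $w$, and that $\inf_w\mathrm{Var}(Y+\varphi_*(Z)|W=w)>0$. Then, for some $M$, the posterior concentrates on*

$$\|\varphi-\varphi_*\|\le M(\log n)^{-s/b}.$$

Both conclusions are uniform over distributions that satisfy the hypotheses with common constants. The rates match the minimax lower bounds of Chen and Reiss (2011). These bounds apply to the Gaussian reduced form with $p=q=1$, uniform $W$, the cosine basis and

$$f(z|w)=1+c\sum_{j\ge2}\tau_je_j(z)e_j(w),$$

where $\tau_j=j^{-a}$ with $a>1$, or $\tau_j=e^{-aj^b/2}$. For small $c$, these designs satisfy our hypotheses.

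The prior in (ii) does not depend on $(s,a,b)$. The prior in (i) depends on $(s,a)$, and its value of $\theta$ lies outside (5).

## 4. The fixed variance and known operator cases

If the variance is fixed, identity (7) is no longer available and the sign of (6) can change.

**Theorem 4.** *Let Assumptions 1–3 and (5) hold, with $\nu$ a point mass at $\sigma_0^2$. Let the instruments be complete.*

(i) *The posterior is consistent if, for all $w$,*

$$\mathrm{Var}(U|W=w)\le2\{\sigma_0^2+\mathrm{Var}(\varphi_*(Z)|W=w)\}.$$

(ii) *If the reverse strict inequality holds for all $w$, there is $\delta>0$ such that $\Pi_n(\|\varphi-\varphi_*\|\le\delta)\to0$ in probability.*

For instance, let $\varphi_*=0$, which is the prior mean, and let $\mathrm{Var}(Y|W)=\sigma^2$. The posterior is then consistent if and only if $\sigma_0^2\ge\sigma^2/2$.

Finally, an elementary construction shows that Theorem 2 depends on the uncertainty about the first stage.

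**Proposition 1.** *Let $p=q=1$, with the cosine basis. Let $\varphi_*\in L^2$ satisfy $\sup_jj^\rho|\varphi_{*j}|=\infty$. There is a design with complete instruments that satisfies Assumptions 1 and 2, has $Y|Z,W\sim\mathcal N(K\varphi_*(W),1)$, and has the following property. The posterior computed from $\mu$ with the true operator and the true variance is not consistent.*

Under (5), the posterior of Theorem 2 is consistent on these same data.

**Remark 2.** Lemma 2 of Florens and Simoni (2012) asserts inconsistency for a known operator, through an example in which the operator and the prior share their eigenfunctions. We do not use it. The factor multiplying $\sqrt n$ in their display (19) is not shown to stay away from zero, and Knapik et al. (2011) prove consistency in the corresponding white noise model. In Proposition 1 the eigenfunctions differ.

## 5. Conclusions

Under the stated design conditions, an instrumental regression can be estimated by Bayes's rule alone, with a fixed prior built from standard components. Uncertainty about the first stage supplies the regularization, and estimating the conditional variance guarantees that the penalty has the right sign. The same mechanism produces misleading precision when identification fails.

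The results concern the prior family of Assumption 3. We have not proved adaptation in mildly ill-posed models or coverage of credible sets.

## Appendix. Proofs

Positive constants $c,C$ may change from line to line, including in exponents. We abbreviate "with probability approaching one" to w.p.a.1. We write $N=n/m$, and $\mathcal W$ for the Wasserstein distance of order one. Besides the basic properties of the Dirichlet process (Ferguson, 1973), we use two facts.

- **(F1)** If $X_i$ are independent and centered, with total variance $v>0$, then $\mathcal W(\sum X_i,\mathcal N(0,v))\le C\sum\mathbb E|X_i|^3/v$ for an absolute constant $C$ (Goldstein, 2010).
- **(F2)** If $X\sim\mathrm{Beta}(a,b)$, then $\mathbb Ee^{t(X-\mathbb EX)}\le\exp\{t^2/(8(a+b+1))\}$ for all real $t$ (Marchal and Arbel, 2017).

### A.1. Proof of Lemma 1

On the set without ties, the prior predictive law of the $z_i$ in cell $k$ has Lebesgue density $\kappa^{n_k}\Gamma(\kappa)/\Gamma(\kappa+n_k)\le1$. Given these values, $F_k$ has the Dirichlet law used in $\mathbb E^*$. The identity

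$$\sum_{w_i\in I_k}(y_i-F_k\varphi)^2=Q_k+n_k(\bar y_k-F_k\varphi)^2$$

then gives (3), which is the continuous version of the posterior on that set. Under Assumption 1 there are almost surely no ties.

Put $m_+=(n\log^2n)^\theta$. For $m\le m_+$ we have $N\ge n^c$. Chernoff's and Rosenthal's inequalities and a union bound show that w.p.a.1, for all such $m$ and all $k$,

$$cN\le n_k\le CN,\qquad|\bar y_k|\le C,\qquad\big|Q_k/n_k-\mathrm{Var}(Y|W\in I_k)\big|\le N^{-1/4}. \tag{A.1}$$

On this event, Stirling's formula shows that the product in (3) is $N^{-n}e^{O(n)}$. Also $L\le1$, and $L\ge e^{-Cn}$ on $\{\|\varphi\|_\infty\le1\}$, a set of positive prior mass. For arbitrary $m$, the product is at most $e^{Cn\log n}$, because $c_k\le(Cn_k)^{n_k/2}$.

Fix an admissible $m_0\asymp n^\theta$. The posterior odds of $m$ against $m_0$ are at most

$$\exp\{n\log(m/m_0)+Cn-m^{1/\theta}\}\ \text{ if }m\le m_+,\qquad\exp\{Cn\log n-m^{1/\theta}\}\ \text{ otherwise}.$$

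Since $m^{1/\theta}\asymp n(m/m_0)^{1/\theta}$, summation proves the last assertion. ∎

### A.2. Bounds for the likelihood

The interval in Lemma 1 contains a bounded number of admissible values of $m$. It therefore suffices to prove the theorems conditionally on a deterministic sequence $m\asymp n^\theta$. The posterior is then proportional to $L\,d\mu$.

We condition on the cell to which each observation belongs, and assume $cN\le n_k\le CN$. The cells are then independent, with i.i.d. observations in each. Let $\mathbb E_k,V_k,S_k,d_k,D_k$ be the analogues of the quantities of Section 3.2, conditional on $W\in I_k$.

In any cell where the last inequality of (A.1) fails, replace $\nu_k$ by the point mass at $d_k$. This preserves independence and changes nothing w.p.a.1. In the inverse gamma case, $\sigma^{-2}$ is gamma distributed under the unmodified $\nu_k$, with shape $n_k/2+O(1)$ and rate $Q_k/2+O(1)$. Hence, in all cases,

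$$\mathbb E^*|\sigma_k^{-2}-d_k^{-1}|\le CN^{-1/4},\qquad\nu_k(\sigma^2>C)\le e^{-cN}. \tag{A.2}$$

For continuous $\varphi$, put

$$B=1+\|\varphi-\varphi_1\|_\infty,\quad t_k=\sqrt{n_k}(\bar y_k-\bar\varphi_k),\quad A_k=\sqrt{n_k}(F_k\varphi-\bar\varphi_k),\quad u_k=-2\log\lambda_k.$$

Thus $\lambda_k=\mathbb E^*\exp\{-(t_k-A_k)^2/2\sigma_k^2\}$ and $u_k\ge0$. Let $\hat V_k$ be the empirical variance of $\varphi(z_i)$ in cell $k$. By (1), the mean of $t_k$ is $\beta_k=\sqrt{n_k}\,\mathbb E_k(\varphi_*-\varphi)$. Since $\|K_mh\|\le C\|Kh\|$,

$$m^{-1}\sum_k\beta_k^2\le CN\|K(\varphi-\varphi_*)\|^2. \tag{A.3}$$

**Lemma A.1.** *For every continuous $\varphi$:*

(a) $u_k\le C(t_k^2+\hat V_k+B^2/N)$;

(b) $u_k\ge c\min(t_k^2/B^2,N)-C$;

(c) *the law of $A_k$ given the data satisfies* $\mathbb E\,\mathcal W(A_k,\mathcal N(0,V_k))\le CB/\sqrt N$.

*Proof.* The formulas for the mean and variance of a Dirichlet integral give

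$$|\mathbb E^*A_k|\le CB/\sqrt N,\qquad\mathbb E^*A_k^2\le\hat V_k+CB^2/N.$$

Jensen's inequality and (A.2) prove (a).

For (b), let $g$ take values in $[0,1]$, and attach independent uniform marks $v$ to the atoms in the stick-breaking representation of $F_k$. The mass of $\{v\le g(z)\}$ is either constant or beta distributed with parameters summing to $n_k+\kappa$. Its expectation over the marks is $F_kg$. By Jensen's inequality and (F2), after rescaling,

$$\mathbb E^*e^{t(A_k-\mathbb E^*A_k)}\le e^{t^2B^2/2}.$$

Use $-x^2/2\sigma^2\le-tx+t^2\sigma^2/2$ and optimize over $t$. With (A.2), this gives

$$\lambda_k\le\exp\Big\{-\frac{(t_k-\mathbb E^*A_k)^2}{2(C+B^2)}\Big\}+e^{-cN},$$

which implies (b).

For (c), write $F_k=G^{-1}(G_0F'+\sum_iE_i\delta_{z_i})$. Here the $E_i$ are standard exponential, $G_0$ is gamma with shape $\kappa$, $F'$ is a draw from the prior, and all are independent. The total $G=G_0+\sum_iE_i$ is independent of $F_k$. Then

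$$\frac G{n_k}A_k=\frac{G_0(F'\varphi-\bar\varphi_k)}{\sqrt{n_k}}+\frac1{\sqrt{n_k}}\sum_i(E_i-1)(\varphi(z_i)-\bar\varphi_k).$$

Both $(1-G/n_k)A_k$ and the first term on the right have mean absolute value at most $CB/\sqrt N$. By (F1), the last term is within $CB/\sqrt N$ of $\mathcal N(0,\hat V_k)$. Finally, if $V_k>0$,

$$\mathbb E|\hat V_k^{1/2}-V_k^{1/2}|\le V_k^{-1/2}\,\mathbb E|\hat V_k-V_k|\le CB/\sqrt N,$$

and if $V_k=0$ the left side vanishes. ∎

For deterministic weights $\omega_j>0$ with summable inverses, put

$$|h|_\omega^2=\Big(\sum_j\omega_j^{-1}\Big)\sum_{j\ge2}\omega_jh_j^2.$$

The Cauchy–Schwarz inequality gives $\|h-h_1\|_\infty\le C|h|_\omega$.

**Lemma A.2.** *Fix $C_0$ and a continuous function $\psi$. Uniformly over continuous $\varphi$ with $\sum_ku_k\le C_0m$,*

$$\|K_m(\varphi-\varphi_*)\|\le O_p(N^{-1/2})\,(1+|\varphi-\psi|_\omega).$$

*Proof.* Put $\Delta_k=\bar y_k-\bar\varphi_k$. Lemma A.1(b) gives $m^{-1}\sum_k\min(\Delta_k^2/B^2,1)\le C/N$, so some $|\Delta_k|$ is at most $B$. By (A.1), any two of the $\Delta_k$ differ by at most $CB$. All of them are therefore bounded by $CB$, and

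$$m^{-1}\sum_k\Delta_k^2\le CB^2/N.$$

Let $h=\varphi-\psi$, so that $B\le C(1+|h|_\omega)$. We have

$$\mathbb E_k(\varphi_*-\varphi)=\Delta_k-\{\bar y_k-\bar\psi_k-\mathbb E_k(Y-\psi)\}+(\bar h_k-\mathbb E_kh).$$

The mean square over $k$ of the term in braces is $O_p(1/N)$. That of the last term is at most

$$\Big(\sum_{j\ge2}\omega_jh_j^2\Big)\sum_j\frac1{\omega_jm}\sum_k\big((\bar e_j)_k-\mathbb E_ke_j\big)^2.$$

The second factor does not involve $h$ and has mean at most $CN^{-1}\sum_j\omega_j^{-1}$. ∎

### A.3. Proof of Theorem 1

By (5), we can choose $r$ with $7/5<r<\rho-1/2$ and $\theta<2r/(2r+1)$. For a constant $M_1\ge1$, to be fixed in Step 4, put

$$\mathcal S=\{\varphi:\|\varphi\|_r^2\le M_1m\},\qquad\epsilon=m^{1/(4r)}N^{-1/2},\qquad T=\tfrac12\log(1/\epsilon).$$

Then $cn^{-1/6}\le\epsilon\le n^{-c}$. Since $\int\exp(\|\varphi\|_r^2/4)\,d\mu<\infty$, we have $\mu(\mathcal S^c)\le Ce^{-M_1m/4}$.

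Take $\omega_j=1+j^{2r}/m$, so that $\sum_j\omega_j^{-1}\le Cm^{1/(2r)}$. Assumption 1(a) gives $V_k\ge c\|\varphi-\varphi_1\|^2$. Hence, on $\mathcal S$ and for every $k$,

$$B\le C(1+|\varphi|_\omega)\le C\epsilon\sqrt{ND_k}. \tag{A.4}$$

*Step 1: one cell.* Define

$$g_k(t)=\log(D_k/d_k)+t^2/D_k,\qquad \tilde u_k=g_k(\beta_k+S_k^{1/2}\xi),$$

with $\xi$ standard normal. We claim that, uniformly on $\mathcal S$,

$$\mathcal W(u_k\wedge T,\ \tilde u_k\wedge T)\le C\epsilon^{1/4}. \tag{A.5}$$

We have $\sup_{y\ge0}|e^{-ay}-e^{-by}|\le|a-b|/b$. By (A.2), replacing $\sigma_k^2$ by $d_k$ therefore changes $\lambda_k$ by at most $CN^{-1/4}\le C\epsilon^{1/2}$. Replacing $A_k$ as well by a $\mathcal N(0,V_k)$ variable turns $\lambda_k$ into $e^{-g_k(t_k)/2}$. We bound the error of this second replacement in two cases.

- If $D_k\le1/\epsilon$, Lemma A.1(c) and (A.4) bound its mean by $C\epsilon\sqrt{D_k}\le C\epsilon^{1/2}$.
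- If $D_k>1/\epsilon$, put $\tau^2=\max(d_k,\epsilon D_k)\asymp\epsilon D_k$. The function $e^{-x^2/2\tau^2}$ dominates $e^{-x^2/2d_k}$ and is $\tau^{-1}$-Lipschitz. Both quantities being compared thus have mean at most $\tau/\sqrt{D_k}+C\epsilon\sqrt{D_k}/\tau\le C\epsilon^{1/2}$.

In either case, $\mathbb E|\lambda_k-e^{-g_k(t_k)/2}|\le C\epsilon^{1/2}$. The map $\lambda\mapsto(-2\log\lambda)\wedge T$ is $2\epsilon^{-1/4}$-Lipschitz, so

$$\mathbb E|u_k\wedge T-g_k(t_k)\wedge T|\le C\epsilon^{1/4}.$$

Next let $X=Y-\varphi(Z)-\mathbb E_k(Y-\varphi(Z))$. Then $\mathbb E_kX^4\le CB^2D_k$ and $\mathbb E_k|X|^3\le(S_k\mathbb E_kX^4)^{1/2}$. By (F1), (A.4) and the trivial bound $2\sqrt{S_k}$,

$$\mathcal W(t_k,\mathcal N(\beta_k,S_k))\le\min\big(2\sqrt{S_k},\,C\epsilon D_k/\sqrt{S_k}\big)\le C\sqrt{\epsilon D_k}.$$

The function $g_k\wedge T$ is $2\sqrt{T/D_k}$-Lipschitz, and (A.5) follows.

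*Step 2: uniformity.* The map $\varphi\mapsto u_k\wedge T$ is $C\epsilon^{-1/4}\sqrt N$-Lipschitz in the supremum norm. On $\mathcal S$ we have $\sum_{j>J'}|\varphi_j|\le C\sqrt m\,J'^{\,1/2-r}$. Truncate at $J'=\lceil C(n/\epsilon)^{1/(2r-1)}\rceil$ and discretize the remaining coefficients. This gives a net of $\mathcal S$ with mesh $(\epsilon/N)^{1/2}$ and log-cardinality at most $CJ'\log n=O(n^{0.65})$.

Since $\theta>2/3$, Hoeffding's inequality and a union bound over the net apply to the independent variables $u_k\wedge T\in[0,T]$. Together with (A.5), they give w.p.a.1

$$\sup_{\varphi\in\mathcal S}\Big|\frac1m\sum_k\big\{u_k\wedge T-\mathbb E(\tilde u_k\wedge T)\big\}\Big|\le n^{-c}. \tag{A.6}$$

By Assumption 1(c), uniformly on bounded subsets of $L^2$,

$$\frac1m\sum_k\Big\{\log\frac{D_k}{d_k}+\frac{S_k}{D_k}\Big\}=R(\varphi)+O(n^{-c}). \tag{A.7}$$

The functional $R$ is also Lipschitz on such subsets.

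*Step 3: the normalizing constant.* Write $J=J_n$, and let

$$\mathcal B=\Big\{\varphi:\ \max_{j\le J}|\varphi_j-\psi_{nj}|\le J^{-3/2},\ \ \sum_{j>J}j^{2r}\varphi_j^2\le1\Big\}.$$

For large $n$, $\mathcal B\subset\mathcal S$. Bounding the first $J$ Gaussian densities from below gives

$$\mu(\mathcal B)\ge\exp(-CJ^{2\rho})\ge\exp(-mn^{-c}).$$

On $\mathcal B$ we have $\|\varphi-\psi_n\|\le2/J$, so (A.3) gives $m^{-1}\sum_k\beta_k^2\le CN/J^2\le n^{-c}$. By (A.6) and (A.7), w.p.a.1,

$$m^{-1}\sum_k(u_k\wedge T)\le R(\psi_n)+n^{-c}\quad\text{on }\mathcal B.$$

It remains to bound $(u_k-T)_+$ for $\varphi\in\mathcal B$.

- If $|\beta_k|>1$, Lemma A.1(a) gives $\mathbb Eu_k\le C\beta_k^2$.
- If $|\beta_k|\le1$, then $\mathbb Et_k^4+\mathbb E\hat V_k^2\le C$, because $D_k$ and $B^2/N$ are bounded. Hence $\mathbb Eu_k^2\le C$. By (A.5), $\mathbb P(u_k\ge T)\le\mathbb P(\tilde u_k\ge T-1)+C\epsilon^{1/4}\le n^{-c}$. The Cauchy–Schwarz inequality gives $\mathbb E(u_k-T)_+\le n^{-c}$.

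Thus $m^{-1}\sum_k\mathbb E(u_k-T)_+\le n^{-c}$ on $\mathcal B$. Average over $\mu(\cdot|\mathcal B)$, and apply Markov's inequality and then Jensen's inequality. For some $c_0\in(0,\theta)$, w.p.a.1,

$$\int L\,d\mu\ge\exp\Big\{-\frac m2\big(R(\psi_n)+n^{-c_0}\big)\Big\}. \tag{A.8}$$

*Step 4: conclusion.* Fix $M_1>1+2\sup_nR(\psi_n)$. Since $L\le1$, (A.8) shows that the posterior concentrates on those $\varphi\in\mathcal S$ for which

$$m^{-1}\sum_ku_k\le R(\psi_n)+2n^{-c_0}. \tag{A.9}$$

Take such a $\varphi$. We have $\tilde u_k\ge\log(1+c\|\varphi-\varphi_1\|^2)$ and $T\to\infty$. Therefore (A.6) and (A.9) force $\|\varphi-\varphi_1\|\le C$.

Lemma A.2 with $\psi=0$ and (A.4) now give $\|K_m(\varphi-\varphi_*)\|=O_p(\epsilon)$, uniformly. Since $K_m$ preserves constants, $|\varphi_1|\le C$ w.p.a.1. Assumption 1(c) gives $\|K-K_m\|\le n^{-c}$, and hence $\|K(\varphi-\varphi_*)\|\le n^{-c}$ w.p.a.1.

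Finally, $|\beta_k+S_k^{1/2}\xi|$ is stochastically smallest when $\beta_k=0$. As $D_k$ and $S_k$ are now bounded,

$$\mathbb E(\tilde u_k\wedge T)\ge\log(D_k/d_k)+S_k/D_k-Ce^{-cT}.$$

With (A.6), (A.7) and (A.9), this gives $R(\varphi)\le R(\psi_n)+n^{-c}$. ∎

### A.4. Proof of Theorem 2

We adapt the classical weak compactness argument for Tikhonov regularization (Engl et al., 2000). Let $\psi$ and $h$ range over a bounded subset of $L^2$, and put

$$x_w=V_w(h),\quad a_w=\mathrm{Cov}(\psi(Z),h(Z)|W=w),\quad b_w=\mathrm{Cov}(Y,h(Z)|W=w).$$

Then $c\|h-h_1\|^2\le x_w\le C\|h\|^2$. Passing from $\psi$ to $\psi+h$ adds $x_w+2a_w$ to $D_w$ and $x_w+2a_w-2b_w$ to $S_w$. The integrand in (4) is Lipschitz in $(D_w,S_w)$ on the relevant range, so

$$R(\psi+h)-R(\psi)=\int\!\!\int_0^{x_w}\frac{2D_w(\psi)-S_w(\psi)+y}{(D_w(\psi)+y)^2}\,dy\,dw+O\Big(\int(|a_w|+|b_w|)\,dw\Big). \tag{A.10}$$

If $h$ tends weakly to zero, then $h_1\to0$, and the remainder vanishes by dominated convergence. Consequently, whenever $2D_w(\psi)\ge S_w(\psi)$ for all $w$,

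$$\varphi^{(n)}\rightharpoonup\psi\quad\Longrightarrow\quad R(\varphi^{(n)})\ge R(\psi)+c\|\varphi^{(n)}-\psi\|^4-o(1). \tag{A.11}$$

By (7), this applies to every $\psi$.

We have $R(\varphi)\ge\log(1+c\|\varphi-\varphi_1\|^2)$. On the identified set, $|\varphi_1|\le\|K\varphi_*\|+C\|\varphi-\varphi_1\|$. Minimizing sequences are therefore bounded. The identified set is weakly closed, so (A.11) shows that every minimizing sequence has a subsequence converging strongly to a minimizer. Thus $\mathcal M$ is nonempty and compact.

Take $\psi^\circ\in\mathcal M$. By Assumption 2, Theorem 1 applies with $\psi_n=P_{J_n}\psi^\circ$, and $R(\psi_n)\to R(\psi^\circ)$. Any sequence $\varphi^{(n)}\in\mathcal C_n$ is bounded, and its weak limit points lie in the identified set. By (A.11), each of them belongs to $\mathcal M$ and is a strong limit along the same subsequence. Hence

$$\sup_{\varphi\in\mathcal C_n}\mathrm{dist}(\varphi,\mathcal M)\to0.$$

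This proves (ii). Part (i) is the case $\ker K=\{0\}$. ∎

### A.5. Proof of Theorem 3

(i) We combine a prior mass bound with a stability inequality, as in Knapik and Salomond (2018). Let $J=\lfloor m/C_1\rfloor$, so that $N\asymp J^{2s+2a}$. Fix $r\in(1/2,s)$, and put

$$\omega_j=\max\{1,(j/J)^{2r}\},\qquad\Lambda(\varphi)=\sum_{j>J}\omega_j\varphi_j^2.$$

Then $\sum_j\omega_j^{-1}\le CJ$ and $\Lambda(\varphi_*)\le CJ^{-2s}$. Also $\int\exp(J^{2s+1}\Lambda/4)\,d\mu\le e^{CJ}$, so

$$\mu(\Lambda>MJ^{-2s})\le e^{(C-M/4)J}. \tag{A.12}$$

Let $\mathcal B$ be the set on which $|\varphi_j-\varphi_{*j}|\le j^aJ^{-s-a-1/2}$ for $j\le J$ and $\Lambda\le C_2J^{-2s}$, with $C_2$ large. Then

$$\mu(\mathcal B)\ge\frac12\prod_{j\le J}c\,(j/J)^{a+s+1/2}\exp(-j^{2s+1}\varphi_{*j}^2)\ge e^{-CJ}.$$

On $\mathcal B$ we have $\|\varphi\|_\infty\le C$ and $\|K(\varphi-\varphi_*)\|^2\le C/N$. Lemma A.1(a) and (A.3) give $\sum_k\mathbb Eu_k\le Cm$. By Jensen's and Markov's inequalities, $-\log\int L\,d\mu=O_p(m)$.

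Fix $\eta>0$. By this bound and (A.12), there are constants $C_0,M$ such that, on an event of probability at least $1-\eta$, the posterior mass of

$$\Big\{\sum_ku_k\le C_0m,\ \Lambda\le MJ^{-2s}\Big\}$$

tends to one. On this set, $h=\varphi-\varphi_*$ satisfies

$$\|h-P_Jh\|\le CJ^{-s},\qquad|h|_\omega\le C(1+\sqrt J\,\|P_Jh\|).$$

The function $\varphi_*$ is continuous because $s>1/2$. Lemma A.2 with $\psi=\varphi_*$ and the two link conditions give

$$cJ^{-a}\|P_Jh\|\le\|K_mh\|+CJ^{-a-s}\le O_p(J^{-a-s})\,(1+\sqrt J\,\|P_Jh\|).$$

Since $J^{1/2-s}\to0$, the term in $\|P_Jh\|$ on the right is absorbed on the left. Hence $\|h\|=O_p(J^{-s})$ uniformly on the set. As $\eta$ is arbitrary and $J\asymp n^\theta$, (i) follows.

(ii) Apply Theorem 1 with $\psi_n=P_{J_n}\varphi_*$, for which $R(\psi_n)\le R(\varphi_*)+CJ_n^{-s}$. Let $\varphi_*+h\in\mathcal C_n$ and use (A.10) at $\psi=\varphi_*$. There,

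$$a_w=\langle h,f(\cdot|w)(\varphi_*-K\varphi_*(w))\rangle,\qquad b_w=\langle h,\gamma_w-K\varphi_*(w)f(\cdot|w)\rangle,$$

so $|a_w|+|b_w|\le C\|h\|_{-s}$. By (7) and the variance hypothesis, the main term of (A.10) is at least $c\|h-h_1\|^2$. Since $|h_1|\le C\|Kh\|$,

$$\|h\|^2\le C\|h\|_{-s}+Cn^{-c}.$$

For any integer $\ell\ge1$, the link condition gives

$$\|h\|_{-s}\le Ce^{a\ell^b/2}\|Kh\|+\ell^{-s}\|h\|.$$

Take $\ell=\lfloor(c'\log n)^{1/b}\rfloor$ with $c'$ small. Then $\|h\|^2\le C\ell^{-s}\|h\|+Cn^{-c}$, and so $\|h\|\le C\ell^{-s}$. ∎

### A.6. Proof of Theorem 4

(i) The hypothesis says that $S_w(\varphi_*)\le2D_w(\varphi_*)$, so (A.11) holds at $\psi=\varphi_*$. Apply Theorem 1 with $\psi_n=P_{J_n}\varphi_*$. By completeness, every sequence $\varphi^{(n)}\in\mathcal C_n$ converges weakly to $\varphi_*$. By (A.11), it converges strongly.

(ii) By continuity in $w$, $S_w(\varphi_*)-2D_w(\varphi_*)\ge c$. For $\eta>0$, take $\psi_n=P_{J_n}\varphi_*+\eta e_{J_n}$. Assumption 2 shows that this sequence is admissible in Theorem 1.

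The difference $h=\psi_n-\varphi_*$ tends weakly to zero, and $c\eta^2\le x_w\le C\eta^2$ for large $n$. For $\eta$ small, (A.10) therefore gives $\limsup R(\psi_n)<R(\varphi_*)$. Since $R$ is continuous, $\mathcal C_n$ is eventually disjoint from a fixed ball around $\varphi_*$. ∎

### A.7. Proof of Proposition 1

Partition $\{2,3,\dots\}$ into pairs $(a_i,b_i)$ as follows. Take $a_i$ to be the smallest unused index. Choose another unused index $b_i$ with $(b_i/a_i)^\rho|\varphi_{*b_i}|\ge4+\|\varphi_*\|$. Put

$$v_{2i-1}=a_i^\rho e_{a_i}+b_i^\rho e_{b_i},\qquad v_{2i}=e_{b_i},\qquad f(z|w)=1+\sum_{l\ge1}\tau_lv_l(z)e_{l+1}(w),$$

and let $W$ be uniform. If the $\tau_l>0$ are small enough, then $f$ is Lipschitz, $1/2\le f\le3/2$, and Assumptions 1 and 2 hold. The operator

$$Kh=h_1+\sum_l\tau_l\langle h,v_l\rangle e_{l+1}$$

is injective.

Suppose first that the series stops at $l=2i-1$. The model is then a Gaussian linear regression in finitely many functionals of $\varphi$. As $n\to\infty$, the posterior of $\varphi_{a_i}$ converges to its prior conditional law given the true values of these functionals. That law is normal with mean

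$$\tfrac12\big\{\varphi_{*a_i}+(b_i/a_i)^\rho\varphi_{*b_i}\big\},$$

which is at distance at least 2 from $\varphi_{*a_i}$. Hence there is $n_i>n_{i-1}$ at which the expected posterior probability of $\{\|\varphi-\varphi_*\|>1\}$ exceeds $1/2$.

At the fixed sample size $n_i$, this expectation is continuous in $f$ for the supremum norm, by dominated convergence in Bayes's formula. Choose the $\tau_l$ inductively, so small that the terms after $l=2i-1$ change it by less than $1/4$. For the resulting $f$, the expectation exceeds $1/4$ at every $n_i$. ∎
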